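# Semidefinite-Representable Penalties for High-Dimensional Structured Estimation, Gaussian Width and Risk Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex penalties are a standard way to exploit structure in high-dimensional estimation. For several basic models, however, every known tractable penalty is statistically suboptimal. In this paper, we show that this gap persists for all penalties with a semidefinite description of polynomial size. The penalty may depend on the design, its level may be tuned by an oracle, and no complexity assumption is used. We first decompose a bounded positive semidefinite matrix function, after Gaussian smoothing, into smooth squares and an exponentially small remainder. This gives a lower bound on the Gaussian width of any semidefinite relaxation of a signal set, in terms of its size and the overlap of two random signals. We then derive nonasymptotic lower bounds for prediction and for recovery from Gaussian measurements. Up to logarithmic factors, polynomial-size penalties need $\min(k^2,M)$ measurements for rank-one $M\times M$ matrices with a $k\times k$ support, and $M^{d/2}$ measurements for rank-one tensors of order $d$. For $k$-sparse regression, we construct a design on which they incur prediction error $\sigma^2k^{1.44}/n$, while subset selection attains $\sigma^2k\,\mathrm{polylog}(k)/n$.

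## 1 Introduction

Convex regularization turns a structural assumption into an optimization problem. The $\ell_1$ norm promotes sparsity and the nuclear norm promotes low rank. Under Gaussian measurements, both recover the signal from a nearly minimal number of observations (Chandrasekaran et al., 2012).

This success does not extend to some closely related models. A rank-one $M\times M$ matrix with a $k\times k$ support is determined by about $k\log M$ measurements, but known tractable penalties need about $\min(k^2,M)$. A rank-one tensor of order $d$ has about $dM$ parameters, but known tractable penalties need at least about $M^{d/2}$ measurements. In sparse regression, subset selection attains the prediction rate $\sigma^2k\log(p)/n$ on every design, whereas the Lasso needs a restricted eigenvalue condition.

Semidefinite representability describes most penalties used in practice, as well as the norms obtained from the sum-of-squares hierarchy. This work asks whether some penalty with a small semidefinite description can close the three gaps. The answer is negative in each case.

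**Related works.** Oymak et al. (2015) showed that combining the $\ell_1$ and nuclear norms is, in order, no better than using the better of the two. Mu et al. (2014) proved a similar result for sums of nuclear norms of tensor unfoldings, and proposed a more balanced unfolding. Both works left open whether a different tractable penalty can be optimal. Richard et al. (2014) obtained better statistical guarantees with a norm that is NP-hard to evaluate. Chandrasekaran and Jordan (2013) proposed to study such trade-offs through the Gaussian complexity of convex relaxations, and gave upper bounds.

For sparse prediction, Zhang et al. (2014) proved conditional hardness for estimators with sparse output. Zhang et al. (2017) treated dense estimators with coordinate-separable penalties. Kelner et al. (2021, 2022) proved lower bounds for preconditioned $\ell_1$ penalties. Tan et al. (2026) studied the asymptotic limits of separable convex penalties under rotationally invariant designs. The last three results restrict the algebraic form of the penalty.

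Other evidence for these gaps comes from average-case reductions (Berthet and Rigollet, 2013), low-degree calculations (Kunisky et al., 2019), and lower bounds for the sum-of-squares hierarchy (Barak and Moitra, 2016; Hopkins et al., 2017). Arbitrary semidefinite programs are the subject of extension complexity (Yannakakis, 1991; Gouveia et al., 2013). Lee et al. (2015) proved superpolynomial semidefinite lower bounds for worst-case objectives. For random objectives, Brown-Cohen and Raghavendra (2020) treated linear programs. We are not aware of a corresponding result for arbitrary semidefinite programs.

Our proof follows the plan of Lee et al. (2015): factorize a slack matrix, replace one factor by smooth squares, and restrict to a random direction. Its last step is a form of pseudo-calibration (Barak et al., 2016). The new ingredient is an approximation by smooth squares whose cost is logarithmic in the inverse precision.

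**Contributions.** We bound from below the Gaussian width of every semidefinite relaxation of a signal set (Proposition 2). We turn this into lower bounds for the whole regularization path of any penalty of a given size (Theorem 1) and for recovery from Gaussian measurements (Theorem 2). We then show that no polynomial-size penalty attains the fast rate for sparse prediction on all designs (Theorem 3). For sparse rank-one matrices and rank-one tensors of even order, we determine the number of measurements needed by polynomial-size penalties, up to logarithms (Theorems 4 and 5).

**Layout of the paper.** Section 2 recalls semidefinite lifts and defines overlap moments. Section 3 describes the estimators. Section 4 states the width inequalities and Section 5 the statistical lower bounds. Section 6 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The unit ball of $\mathbb R^n$ is $B$, and $\mathbb S^r$ is the space of real symmetric $r\times r$ matrices. Throughout, $G\sim N(0,I_n)$ and $\Lambda=\lceil\log_2(2n)\rceil$. For a bounded set $\mathcal C\subset\mathbb R^n$, we put $h_{\mathcal C}(g)=\sup_{u\in\mathcal C}\langle g,u\rangle$. Its Gaussian width is $w(\mathcal C)=\mathbb E h_{\mathcal C}(G)$. The quantity $\|\nabla^jF\|^2$ is the sum of the squared $j$th partial derivatives of all entries of $F$, over ordered $j$-tuples of variables.

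## 2 Background on semidefinite penalties and structured signals

### 2.1 Semidefinite lifts

**Definition 1 (Semidefinite lift).** A set $\mathcal C\subset\mathbb R^n$ has a lift of size $r$ if
$$\mathcal C=\{T(z):z\in\mathbb R^N,\ \mathcal A(z)\succeq0\}$$
for some $N$ and some affine maps $T:\mathbb R^N\to\mathbb R^n$ and $\mathcal A:\mathbb R^N\to\mathbb S^r$.

**Remark 1.** Such a set is convex. Affine images and intersections with affine subspaces do not increase the size. Sizes add under intersections and Minkowski sums, by taking block-diagonal matrices. The ball $B$ has a lift of size $n+1$.

**Definition 2 (Size of a penalty).** A penalty $\Omega:\mathbb R^p\to(-\infty,+\infty]$ has size at most $r$ if each sublevel set $\{\Omega\le c\}$, $c\in\mathbb R$, has a lift of size $r$.

This holds whenever the epigraph of $\Omega$ has a lift of size $r$. The coefficients of the lift are arbitrary real numbers and need not be efficiently computable.

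**Example 1.** The following penalties have polynomial size: weighted and sorted $\ell_1$ norms, the elastic net, graph total variation, group norms with polynomially many groups, and the Lasso over a dictionary of polynomial size. So do nuclear norms of unfoldings and constant-degree sum-of-squares norms. See Ben-Tal and Nemirovski (2001) for the relevant calculus.

### 2.2 Overlap of a signal distribution

**Definition 3 (Overlap moments).** Let $\theta,\theta'$ be independent draws from a distribution $\mu$ on the unit sphere of $\mathbb R^n$. For an integer $\ell\ge1$, set
$$\vartheta_\ell=\big(\mathbb E\langle\theta,\theta'\rangle^{2\ell}\big)^{1/(2\ell)}.$$

The sequence $\vartheta_\ell$ is nondecreasing, and $\vartheta_1=\|\mathbb E\theta\theta^\top\|\ge n^{-1/2}$. These moments also govern the low-degree likelihood ratio in Gaussian models (Kunisky et al., 2019).

**Example 2 (Sparse rank-one matrices).** Let $1\le k\le M$ and fix $k$ disjoint blocks of $\lfloor M/k\rfloor$ coordinates. Draw $u\in\mathbb R^M$ by placing one entry $\pm k^{-1/2}$ in each block, with independent uniform positions and signs. Let $v$ be an independent copy and set $\theta=uv^\top$.

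**Example 3 (Rank-one tensors).** Set $\theta=u_1\otimes\cdots\otimes u_d$, where the $u_i$ are independent and uniform on $\{\pm M^{-1/2}\}^M$.

**Example 4 (Sparse regression).** Let $d\ge2$, $k=2^d$, $q=2d^4$ and $n=q^d$. The columns of the design $X$ are the tensors $x^{\otimes d}$, for $x\in\{-d,\dots,d\}^q\setminus\{0\}$, rescaled to have norm $\sqrt n$. Thus $p=(2d+1)^q-1$. Let $Z$ be uniform on
$$\mathcal Z=\big\{Z\in\{\pm1\}^{d\times q}:\ \|ZZ^\top/q-I\|_{\rm op}\le1/d\big\},$$
with rows $z_1,\dots,z_d$. Set $\theta=T_Z/\|T_Z\|$, where
$$T_Z=(d!\,q^d)^{-1/2}\sum_{\pi\in S_d}z_{\pi(1)}\otimes\cdots\otimes z_{\pi(d)}.$$

## 3 Penalized estimation procedure

We consider the model
$$Y=X\beta^\star+\sigma G,\tag{1}$$
with a fixed design $X\in\mathbb R^{n\times p}$ and $\sigma>0$. Denoising is the case $X=I_n$.

**Definition 4 (Regularization path).** A vector $\hat\beta$ with $\Omega(\hat\beta)<\infty$ lies on the path of $\Omega$ if
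$$\|Y-X\hat\beta\|\le\|Y-X\beta\|\quad\text{whenever }\Omega(\beta)\le\Omega(\hat\beta).$$

For every $\lambda>0$, the path contains all minimizers of $\|Y-X\beta\|^2+\lambda\Omega(\beta)$ and of $\|Y-X\beta\|+\lambda\Omega(\beta)$. It also contains all least-squares estimators under a constraint $\Omega(\beta)\le c$. A bound for the whole path therefore covers every tuning rule, including one that knows $\beta^\star$.

**Gaussian measurements.** Let $\Phi\in\mathbb R^{m\times n}$ have independent standard Gaussian entries. For a penalty on $\mathbb R^n$ and a signal $\theta_0$, we also consider
$$\min_{u\in\mathbb R^n}\Omega(u)\quad\text{subject to}\quad\Phi u=\Phi\theta_0.\tag{2}$$

### 3.1 Assumptions

**Assumption 1.** The penalty $\Omega$ has size at most $r$. It may depend on $X$, $\sigma$, the signal distribution and the signal norm, but not on $G$ or $\Phi$.

**Assumption 2.** The distribution $\mu$ is invariant under $\theta\mapsto-\theta$, and its support $\Theta$ is a finite subset of the unit sphere of $\mathbb R^n$.

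Examples 2–4 satisfy Assumption 2. In Example 4, symmetry follows by changing the sign of $z_1$.

## 4 Gaussian width inequalities for semidefinite relaxations

We begin with the decomposition into smooth squares.

**Proposition 1 (Smooth squares).** Let $U:\mathbb R^n\to\mathbb S^s$ be Borel with $0\preceq U\preceq I$. Let $K\ge1$ be an integer and $a=(1+1/K)^{-1/2}$. There are functions $A_0,\dots,A_{K-1},U_K:\mathbb R^n\to\mathbb S^s$ such that, for all $v\in\mathbb R^n$,
$$\mathbb E\,U(G+a^Kv)=\sum_{i=0}^{K-1}\mathbb E\big[A_i(G+a^{K-1-i}v)^2\big]+\mathbb E\,U_K(G+v).\tag{3}$$
The remainder satisfies $0\preceq U_K\preceq4^{-K}I$. The $A_i$ have bounded derivatives of all orders, and for every $j\ge0$,
$$\sum_{i=0}^{K-1}\mathbb E\|\nabla^jA_i(G)\|^2\le\tfrac43\,s\,j!\,K^j.\tag{4}$$

The proof uses the classical iteration $S\mapsto S-S^2$ (Riesz and Sz.-Nagy, 1955), with a rescaling and a small amount of smoothing between steps. The remainder is exponentially small in $K$, while the shift loses only the factor $a^K\ge e^{-1/2}$.

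**Proposition 2 (Width of a relaxation).** Let Assumption 2 hold. Suppose that $\Theta\subset\mathcal C\subset B$ and that $\mathcal C$ has a lift of size at most $s-1$. Then, for every integer $\ell\ge1$,
$$w(\mathcal C)\ge\frac{s^{-2/\ell}}{44\sqrt{\Lambda\vartheta_\ell}}-\sqrt{12\ell\Lambda}.$$

With $\ell=\lceil\log s\rceil$, the squared width is at least $1/\vartheta_\ell$ up to logarithmic terms. It remains to bound the overlaps.

**Proposition 3 (Matrices and tensors).** For every $\ell\ge1$, we have $\vartheta_\ell\le8\max(\ell^2/k^2,\ \ell/M)$ in Example 2, and $\vartheta_\ell\le(2\ell/M)^{d/2}$ in Example 3.

**Proposition 4 (Sparse regression).** In Example 4, every $\theta\in\Theta$ is a linear combination of at most $k$ columns of $X$. If $\varepsilon\in(0,1/10]$, $d\ge d_0(\varepsilon)$ and $\ell=\lfloor\varepsilon^4q/20\rfloor$, then
$$\vartheta_\ell\le2e^{-(1-4\varepsilon)d}.$$

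Thus the sparsity is $2^d$, while the inverse overlap is nearly $e^d$.

## 5 Risk lower bounds

### 5.1 General signal distributions

For a penalty of size at most $r$, set $s=2r+2n+3$ and
$$\omega=\max_{\ell\ge1}\left(\frac{s^{-2/\ell}}{44\sqrt{\Lambda\vartheta_\ell}}-\sqrt{12\ell\Lambda}\right)_+.\tag{5}$$

**Theorem 1 (Prediction error).** Let Assumptions 1–2 hold and let $t\ge\sigma\sqrt n$. There is $\theta_0\in\Theta$ with the following property. If $X\beta^\star=t\theta_0$ in model (1), then with probability at least $1-e^{-\omega^2/50}$, every $\hat\beta$ on the path of $\Omega$ satisfies
$$\|X(\hat\beta-\beta^\star)\|^2\ge\sigma^2\omega^2/64.$$

**Theorem 2 (Gaussian measurements).** Let Assumptions 1–2 hold, and let $\theta_0$ maximize $\Omega$ over $\Theta$. If $1\le m\le\omega^2/200$, then with probability at least $1-3e^{-\omega^2/220}$ there is $u$ such that
$$\Phi u=\Phi\theta_0,\qquad\Omega(u)\le\Omega(\theta_0),\qquad\|u-\theta_0\|\ge1/2.$$
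In particular, $\theta_0$ is not the unique solution of (2).

### 5.2 Sparse linear regression

**Theorem 3 (No fast rate at polynomial size).** There are absolute constants $c,d_0>0$ such that the following holds for $d\ge d_0$ and $k=2^d$. Let $X$ be the design of Example 4, for which $n\le p$ and $\log p\le d^5$. For every penalty of size at most $p^{cd/\log d}$, there is a $k$-sparse $\beta^\star$ with $\|X\beta^\star\|^2=n\sigma^2$ such that, with probability at least $1-e^{-k}$, every $\hat\beta$ on the path satisfies
$$\frac1n\|X(\hat\beta-\beta^\star)\|^2\ge\frac{\sigma^2k^{1.44}}{n}.$$

**Remark 2.** On this design, subset selection has risk $O(\sigma^2k\log^5(k)/n)$ (Raskutti et al., 2011). The admissible size $p^{cd/\log d}$ is superpolynomial in $p$. The gaps of Zhang et al. (2017) and Kelner et al. (2022) are larger, but they concern separable and preconditioned $\ell_1$ penalties. Theorem 3 restricts only the size.

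### 5.3 Structured matrices and tensors

In this subsection, $X=I_n$, $M\ge2$ and $L=\log(r+n)$.

**Theorem 4 (Sparse rank-one matrices).** Let Assumption 1 hold with $n=M^2$. Theorems 1 and 2 apply to rank-one matrices with a $k\times k$ support, with
$$\omega^2\ge\frac{c}{\log M}\min\Big(\frac{k^2}{L^2},\frac ML\Big)-CL\log M,$$
where $c,C>0$ are absolute constants.

**Theorem 5 (Rank-one tensors).** Let Assumption 1 hold with $n=M^d$. Theorems 1 and 2 apply to rank-one tensors of order $d$, with
$$\omega^2\ge\frac{c_d}{\log M}\Big(\frac ML\Big)^{d/2}-C_dL\log M,$$
where $c_d,C_d>0$ depend only on $d$.

**Remark 3 (Sharpness).** For the matrices of Theorem 4, the $\ell_1$ norm needs $O(k^2\log M)$ measurements and the nuclear norm needs $O(M)$ (Chandrasekaran et al., 2012). For tensors, the nuclear norm of a balanced unfolding needs $O(M^{\lceil d/2\rceil})$ (Mu et al., 2014). Up to logarithms, these methods are therefore optimal among all polynomial-size penalties, for matrices and for tensors of even order.

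**Remark 4 (Size needed for optimality).** If $k\le\sqrt M$, recovery from $O(k\log M)$ measurements requires $r+n\ge\exp(c\sqrt k/\log M)$. For fixed $d\ge3$, recovery from $O(M)$ measurements requires $r+n\ge\exp\big(c_dM^{1-2/d}(\log M)^{-2/d}\big)$. Both statements follow by solving the bounds above for $L$.

Table 1 collects the results.

| Signal class | Unrestricted estimators | Any polynomial-size penalty |
|---|---|---|
| $k$-sparse regression, design of Example 4 | $k$ | at least $k^{1.44}$ |
| Rank-one matrices with $k\times k$ support | $k$ | at least $\min(k^2,M)$ |
| Rank-one tensors of fixed order $d$ | $M$ | at least $M^{d/2}$ |

*Table 1: Worst-case value of $\|X(\hat\beta-\beta^\star)\|^2/\sigma^2$, up to logarithmic terms.*

## 6 Conclusion

We related the statistical performance of a convex penalty to the size of its semidefinite description. The bound depends on the signal class only through its overlap moments. For this family of estimators, it turns a low-degree calculation into an unconditional theorem.

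The results do not exclude polynomial-time estimators of other kinds. We do not know whether the exponent $1.44$ in Theorem 3 can be made arbitrarily large. Extending the argument to sampled entries, as in tensor completion, is another direction for future work.

## Appendix A Proofs of the width inequalities

### A.1 Proof of Proposition 1

Let $P_aF(g)=\mathbb E F(ag+\sqrt{1-a^2}\,G)$. Starting from $U_0=U$, define
$$S_i=P_aU_i,\qquad A_i=2^iS_i,\qquad U_{i+1}=S_i-A_i^2.$$

We claim that $0\preceq U_i\preceq4^{-i}I$. This holds for $i=0$. If it holds for $i$, then averaging gives $0\preceq Q\preceq I$ for $Q=4^iS_i$. Since $0\le x-x^2\le1/4$ on $[0,1]$, the matrix $U_{i+1}=4^{-i}(Q-Q^2)$ lies between $0$ and $4^{-i-1}I$.

For every $v$, we have $\mathbb E(P_aF)(G+v)=\mathbb EF(G+av)$. Hence
$$\mathbb E\,U_i(G+av)=\mathbb E\big[A_i(G+v)^2\big]+\mathbb E\,U_{i+1}(G+v).$$
Replacing $v$ by $a^{K-1-i}v$ and summing over $i$ gives (3).

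Finally, $a^2/(1-a^2)=K$ and $\|2^iU_i\|^2\le s4^{-i}$. Applying Lemma C.2(i) to each entry of $2^iU_i$ gives the smoothness of $A_i$ and $\mathbb E\|\nabla^jA_i(G)\|^2\le s4^{-i}j!K^j$. Summing over $i$ gives (4). ∎

### A.2 Proof of Proposition 2

Write $\vartheta=\vartheta_\ell$ and set
$$K=\ell\Lambda,\qquad R=w(\mathcal C)+\sqrt{12K},\qquad\rho=\frac{s^{-2/\ell}}{8\sqrt{e\Lambda\vartheta}}.$$
Since $16e<44$, it suffices to prove $R\ge\rho/(2\sqrt e)$. As $R\ge1$, we may assume $\rho>1$.

**Step 1: factorization.** Let $\mathcal G=\{g:h_{\mathcal C}(g)\le R\}$. The function $h_{\mathcal C}$ is 1-Lipschitz, so Lemma C.1 gives $\mathbb P(G\notin\mathcal G)\le e^{-6K}$.

For $g\in\mathcal G$, the affine function $u\mapsto1-\langle g,u\rangle/R$ is nonnegative on $\mathcal C$. By Lemma C.3, there are positive semidefinite matrices of order at most $s$ such that
$$\operatorname{tr}(U(g)V_\theta)=1-\langle g,\theta\rangle/R,\qquad g\in\mathcal G,\ \theta\in\Theta.\tag{6}$$

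Let $\bar V=\mathbb E_\mu V_\theta$. Its range contains the range of every $V_\theta$, so we may compress all matrices to that range. We then replace $V_\theta$ by $\bar V^{-1/2}V_\theta\bar V^{-1/2}$ and $U(g)$ by $\bar V^{1/2}U(g)\bar V^{1/2}$. This preserves (6) and gives $\mathbb E_\mu V_\theta=I$. Averaging (6) over the symmetric law $\mu$ yields $\operatorname{tr}U(g)=1$.

For $g\in\mathcal G$, the positive semidefinite solutions $U(g)$ of (6) form a nonempty compact set, and this correspondence has a closed graph. We may therefore choose $U$ Borel. Put $U=0$ outside $\mathcal G$. Then $0\preceq U\preceq I$, and we apply Proposition 1.

**Step 2: choice of a direction.** For $1\le j\le\ell$, the matrix $\mathbb E_\mu[\theta^{\otimes j}(\theta^{\otimes j})^\top]$ has squared Frobenius norm $\mathbb E\langle\theta,\theta'\rangle^{2j}\le\vartheta^{2j}$. Its operator norm is thus at most $\vartheta^j$. Each entry of the directional derivative $\partial_\theta^jA_i$ is the inner product of $\theta^{\otimes j}$ with the $j$th derivative tensor of that entry. By (4), the function
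$$N(\theta)=\sum_{j=0}^{\ell}\frac{1}{j!\,(K\vartheta)^j}\sum_{i<K}\mathbb E\|\partial^j_\theta A_i(G)\|^2$$
satisfies $\mathbb E_\mu N\le\frac43s(\ell+1)$. Also $\mathbb E_\mu\operatorname{tr}V_\theta\le s$. Hence some $\theta\in\Theta$ satisfies
$$\frac{\operatorname{tr}V_\theta}{s}+\frac{N(\theta)}{\frac43s(\ell+1)}\le2.$$
Fix this $\theta$ and write $V=V_\theta$. By the arithmetic–geometric mean inequality,
$$\operatorname{tr}V\le2s,\qquad N(\theta)\operatorname{tr}V\le H:=\tfrac43s^2(\ell+1).\tag{7}$$

**Step 3: a one-dimensional identity.** For $x\in\mathbb R$, define
$$\varphi(x)=\Big(A_i(G+a^{K-1-i}x\theta)\,V^{1/2}\Big)_{i<K},$$
viewed in the Hilbert space of square-integrable $K$-tuples of random matrices. The map $\varphi$ is smooth because the $A_i$ have bounded derivatives. By (7), its Taylor coefficients $\varphi_j=\varphi^{(j)}(0)/j!$ satisfy
$$\|\varphi_j\|^2\le H\,(K\vartheta)^j/j!,\qquad0\le j\le\ell.\tag{8}$$

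Set $\tau=a^K\in[e^{-1/2},1]$ and
$$F_1(g)=(1-\langle g,\theta\rangle/R)\,\mathbf 1\{g\notin\mathcal G\},\qquad F_2(g)=\operatorname{tr}(U_K(g)V).$$
Take $v=x\theta$ in (3), multiply by $V$, and take the trace. By (6),
$$\|\varphi(x)\|^2=1-\frac{\tau x}{R}-\mathbb EF_1(G+\tau x\theta)-\mathbb EF_2(G+x\theta).\tag{9}$$
Hölder's inequality and $R\ge1$ give $\|F_1(G)\|_{L^2}\le3e^{-3K/2}\le3\cdot4^{-K}$. By (7), $|F_2|\le2s\,4^{-K}$.

**Step 4: extrapolation.** We take the Taylor polynomials of degree $\ell$ at zero of both sides of (9), and evaluate these polynomials at $x=\rho$. Lemma C.2(ii) and $\sum_{l\ge0}(l!)^{-1/2}\le4$ give
$$\sum_{i+j\le\ell}\rho^{i+j}\langle\varphi_i,\varphi_j\rangle\le1-\frac{\tau\rho}{R}+20s\,4^{-K}\rho^\ell.\tag{10}$$
Since $\vartheta\ge n^{-1/2}$, we have $\rho^\ell\le s^{-2}(n^{1/4}/13)^\ell$. Also $4^{-K}\le(2n)^{-2\ell}$. The last term of (10) is therefore at most $20/52<1/2$.

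The left side of (10) equals
$$\Big\|\sum_{j\le\ell}\rho^j\varphi_j\Big\|^2-\sum_{\substack{i,j\le\ell\\ i+j>\ell}}\rho^{i+j}\langle\varphi_i,\varphi_j\rangle.$$
For $l\ge1$, the Cauchy–Schwarz inequality gives
$$\sum_{i+j=l}(i!\,j!)^{-1/2}\le\Big(\frac{(l+1)2^l}{l!}\Big)^{1/2}\le\Big(\frac{4e}{l}\Big)^{l/2}.$$
By (8), the subtracted sum is at most
$$H\sum_{l>\ell}\Big(\frac{4e\rho^2K\vartheta}{\ell}\Big)^{l/2}=H\sum_{l>\ell}\Big(\frac{s^{-2/\ell}}4\Big)^l\le\frac{16}{9}(\ell+1)4^{-\ell-1}\le\frac29.$$
Thus (10) implies $-\frac29\le\frac32-\tau\rho/R$. It follows that $R\ge\tau\rho/2\ge\rho/(2\sqrt e)$. ∎

### A.3 Proof of Proposition 3

In Example 2, let $b=\lfloor M/k\rfloor\ge M/(2k)$. The variable $S=k\langle u,u'\rangle$ is a sum of $k$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/b$. Hence $\mathbb Ee^{xS}\le e^{x^2k/b}$ for $|x|\le1$. Take $x=\min(1,\sqrt{2\ell b/k})$ in the inequality
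$$S^{2\ell}\le\Big(\frac{2\ell}{ex}\Big)^{2\ell}\big(e^{xS}+e^{-xS}\big).$$
This gives $\mathbb ES^{2\ell}\le2(2\ell/x)^{2\ell}$. Since $\langle\theta,\theta'\rangle=\langle u,u'\rangle\langle v,v'\rangle$ has independent factors,
$$\vartheta_\ell=k^{-2}(\mathbb ES^{2\ell})^{1/\ell}\le\frac{8\ell^2}{k^2x^2}\le8\max\Big(\frac{\ell^2}{k^2},\frac{\ell}{M}\Big).$$

In Example 3, the overlap is a product of $d$ independent averages of $M$ random signs. By Khintchine's inequality, each average has $L^{2\ell}$ norm at most $\sqrt{2\ell/M}$. ∎

### A.4 Proof of Proposition 4

**Step 1: sparsity and normalization.** The polarization identity reads
$$\sum_{\pi\in S_d}z_{\pi(1)}\otimes\cdots\otimes z_{\pi(d)}=2^{-d}\sum_{v\in\{\pm1\}^d}v_1\cdots v_d\Big(\sum_{i=1}^dv_iz_i\Big)^{\otimes d}.$$
Each vector $\sum_iv_iz_i$ belongs to $\{-d,\dots,d\}^q$. So $T_Z$ is a combination of at most $k$ columns of $X$.

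For a uniform sign matrix, $\mathbb E\|ZZ^\top/q-I\|^2=d(d-1)/q$. By Markov's inequality, $\mathcal Z$ contains at least half of all sign matrices.

Expanding the inner product gives
$$\langle T_Z,T_{Z'}\rangle=\operatorname{per}(W),\qquad W=ZZ'^\top/q,$$
where $\operatorname{per}$ is the permanent. For any $d\times d$ matrix $Q$, we have $\operatorname{per}(Q)=\langle e,Q^{\otimes d}e\rangle$, where $e$ is the normalized symmetrization of $e_1\otimes\cdots\otimes e_d$. Hence $\|T_Z\|^2\ge(1-1/d)^d\ge1/4$ on $\mathcal Z$, and
$$|\langle\theta,\theta'\rangle|\le4|\operatorname{per}(W)|.$$

**Step 2: a deterministic bound.** For $Z,Z'\in\mathcal Z$, we have $\|W\|_{\rm op}\le1+1/d$. Suppose that $\|W\|^2\le\varepsilon^4d$. The singular values $\lambda_i$ of $W$ then satisfy $\sum_i\lambda_i\le\varepsilon^2d$.

Apply Lemma C.4 with $x=(1-\varepsilon)/(1+1/d)$. We have
$$(1-x\lambda_i)^{-1}\le e^{\lambda_i/\varepsilon},\qquad x^{-d}\le e^{1+2\varepsilon d},\qquad d!/d^d\le e\sqrt d\,e^{-d}.$$
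For large $d$, it follows that
$$|\langle\theta,\theta'\rangle|\le4e^2\sqrt d\,e^{-(1-3\varepsilon)d}\le e^{-(1-4\varepsilon)d}.$$

**Step 3: the exceptional event.** Fix $Z\in\mathcal Z$, so that $\|Z\|_{\rm op}^2\le2q$. Let $z'$ be a uniform sign vector and $g\sim N(0,I_d)$. Then
$$\mathbb E\exp\frac{\|Zz'\|^2}{8q}=\mathbb E\exp\frac{\langle g,Zz'\rangle}{2\sqrt q}\le\mathbb E\exp\frac{\|Z^\top g\|^2}{8q}\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}.$$
We apply this to the $d$ independent rows of a uniform sign matrix $Z'$. Conditioning on $Z'\in\mathcal Z$ costs at most a factor of two. For large $d$,
$$\mathbb P\big(\|W\|^2>\varepsilon^4d\big)\le2^{1+d^2/2}e^{-\varepsilon^4qd/8}\le e^{-\varepsilon^4qd/10}\le e^{-2\ell d}.$$
Since $|\langle\theta,\theta'\rangle|\le1$, we obtain $\vartheta_\ell^{2\ell}\le e^{-2\ell(1-4\varepsilon)d}+e^{-2\ell d}$, which proves the claim. ∎

## Appendix B Proofs of the risk lower bounds

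### B.1 Proof of Theorem 1: prediction error

By rescaling, we may take $\sigma=1$. We may also assume $\omega>0$. Put $D=\omega/8$ and $\delta=D/t$. Since $\vartheta_\ell\ge n^{-1/2}$, we have $\omega\le\sqrt n\le t$. Hence $\delta\le1/8$ and $\delta\sqrt n\le\omega/8$.

**Step 1: choice of the signal.** For $\theta\in\Theta$, let
$$J(\theta)=\{c\in\mathbb R:\ \Omega(\beta)\le c\text{ and }\|X\beta-t\theta\|\le D\text{ for some }\beta\}.$$
Each $J(\theta)$ is empty or an interval unbounded above, so these sets are ordered by inclusion. Choose $\theta_0$ for which $J(\theta_0)$ is smallest. If it is empty, every point of the path has error greater than $D$, and we are done.

Otherwise fix $c\in J(\theta_0)$ and set
$$\mathcal D=X\{\Omega\le c\},\qquad\mathcal C=(t^{-1}\mathcal D+\delta B)\cap B.$$
Since $c$ belongs to every $J(\theta)$, we have $\Theta\subset\mathcal C$. By Remark 1, $\mathcal C$ has a lift of size $r+2n+2\le s-1$. Proposition 2 gives $w(\mathcal C)\ge\omega$.

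**Step 2: small error forces a small support function.** Let $\mathcal E_c$ be the event that some $\hat\beta$ on the path has $\Omega(\hat\beta)\ge c$ and $\|\Delta\|\le D$, where $\Delta=X\hat\beta-t\theta_0$.

On this event, $X\hat\beta$ is a closest point to $Y$ in a convex set containing $\mathcal D$. Since $Y-X\hat\beta=G-\Delta$, we have $\langle G-\Delta,u-X\hat\beta\rangle\le0$ for all $u\in\mathcal D$. If moreover $\|u\|\le t+D$, then
$$\langle G,u\rangle\le t\langle G,\theta_0\rangle+D\|G\|+2D(t+D).$$
Every point of $\mathcal C$ is within distance $\delta$ of $u/t$ for such a $u$. Thus, on $\mathcal E_c$,
$$F(G):=h_{\mathcal C}(G)-\langle G,\theta_0\rangle-2\delta\|G\|\le2D(1+\delta)\le\frac{9\omega}{32}.$$
The function $F$ is $\frac94$-Lipschitz and $\mathbb EF(G)\ge3\omega/4$. By Lemma C.1, the outer probability of $\mathcal E_c$ is at most
$$\exp\Big(-\frac{(15\omega/32)^2}{2(9/4)^2}\Big)\le e^{-\omega^2/50}.$$

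**Step 3: the whole path.** Any point of the path with error at most $D$ has $\Omega(\hat\beta)\in J(\theta_0)$. Choose a nonincreasing sequence $c_j\in J(\theta_0)$ such that every element of $J(\theta_0)$ is at least some $c_j$. The events $\mathcal E_{c_j}$ increase, and their union contains the failure event. Continuity from below of outer probability completes the proof. ∎

### B.2 Proof of Theorem 2: Gaussian measurements

Let $\mathcal D=\{\Omega\le\Omega(\theta_0)\}$, which is $\mathbb R^n$ if $\Omega(\theta_0)=\infty$. The set $\mathcal C=\mathcal D\cap(-\mathcal D)\cap B$ is convex, symmetric, and contains $\Theta$. It has a lift of size $2r+n+1\le s-1$. Hence $w:=w(\mathcal C)\ge\omega$.

We use the standard net argument from the proof of Dvoretzky's theorem. The map $f(v)=h_{\mathcal C}(\Phi^\top v)$ is a seminorm on $\mathbb R^m$. Take a $\frac14$-net of the unit sphere with at most $9^m$ points. By Lemma C.1, we have $|f-w|\le w/4$ on the net, except with probability
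$$2\cdot9^me^{-w^2/32}\le2e^{-w^2/50}.$$
On that event, $f\le5w/3$ on the sphere, and therefore $f\ge3w/4-5w/12=w/3$ on the sphere. The convex set $\Phi\mathcal C$ has support function $f$, so it contains the open ball of radius $w/3$.

Lemma C.1 also gives $\|\Phi\theta_0\|<w/6$, except with probability $\exp(-(w/6-\sqrt m)^2/2)\le e^{-w^2/220}$. When both events hold, $2\Phi\theta_0=\Phi u'$ for some $u'\in\mathcal C$. The point $u=u'/2$ lies in $\mathcal D$, has norm at most $1/2$, and satisfies $\Phi u=\Phi\theta_0$. ∎

### B.3 Proof of Theorem 3: sparse regression

Take $\varepsilon=1/4000$, $c=\varepsilon^5/200$, and $\ell$ as in Proposition 4. All estimates below are for large $d$.

We have $\log n=d\log q\le\log p\le2q\log d\le d^5$. If $r\le p^{cd/\log d}$, then $\log r\le\varepsilon^5qd/100$, and so
$$\log s\le\varepsilon^5qd/90\le\varepsilon d\ell/4.$$
Thus $s^{-2/\ell}\ge e^{-\varepsilon d/2}$. By (5) and Proposition 4,
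$$\omega\ge\frac{e^{(1-5\varepsilon)d/2}}{44\sqrt{2\Lambda}}-\sqrt{12\ell\Lambda}.$$
Both $\ell$ and $\Lambda$ are bounded by polynomials in $d$. Since $(1-6\varepsilon)\log_2e>1.44$,
$$\omega^2/64\ge e^{(1-6\varepsilon)d}\ge k^{1.44}.$$
Apply Theorem 1 with $t=\sigma\sqrt n$. By Proposition 4, $t\theta_0=X\beta^\star$ for a $k$-sparse $\beta^\star$. ∎

### B.4 Proof of Theorems 4 and 5: matrices and tensors

Choose $\ell=\lceil\log s\rceil$, which is at most an absolute multiple of $L$. Then $s^{-2/\ell}\ge e^{-2}$. For $x,y\ge0$ we have $(x-y)_+^2\ge x^2/2-y^2$, so
$$\omega^2\ge\frac{1}{2\cdot44^2e^4\,\Lambda\vartheta_\ell}-12\ell\Lambda.$$
Insert Proposition 3, with $\Lambda=O(\log M)$ for matrices and $\Lambda=O(d\log M)$ for tensors. ∎

## Appendix C Useful lemmas

**Lemma C.1 (Gaussian concentration; Boucheron et al., 2013, Theorem 5.6).** If $F:\mathbb R^n\to\mathbb R$ is $\kappa$-Lipschitz and $x>0$, then each of the events $\{F(G)\ge\mathbb EF(G)+x\}$ and $\{F(G)\le\mathbb EF(G)-x\}$ has probability at most $e^{-x^2/(2\kappa^2)}$.

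**Lemma C.2 (Hermite estimates).** Let $F:\mathbb R^n\to\mathbb R$ satisfy $\mathbb EF(G)^2<\infty$.

(i) If $F$ is bounded and $0<a<1$, then $P_aF$ has bounded derivatives of all orders, and
$$\mathbb E\|\nabla^jP_aF(G)\|^2\le j!\Big(\frac{a^2}{1-a^2}\Big)^j\mathbb EF(G)^2.$$

(ii) For a unit vector $\theta$, the $l$th Taylor coefficient at zero of $x\mapsto\mathbb EF(G+x\theta)$ has absolute value at most $\|F(G)\|_{L^2}/\sqrt{l!}$.

*Proof.* (i) Boundedness follows by differentiating the Gaussian kernel. Let $F=\sum_lF_l$ be the Hermite decomposition (Janson, 1997). Then $P_aF=\sum_la^lF_l$ and
$$\mathbb E\|\nabla^jP_aF(G)\|^2=\sum_{l\ge j}j!\binom lj a^{2l}\,\mathbb EF_l(G)^2.$$
Now use $\binom lj(1-a^2)^ja^{2(l-j)}\le1$.

(ii) With $\xi=\langle G,\theta\rangle$, we have
$$\mathbb EF(G+x\theta)=\mathbb E\big[F(G)e^{x\xi-x^2/2}\big]=\sum_l\frac{x^l}{l!}\,\mathbb E[F(G)\mathrm{He}_l(\xi)].$$
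The claim follows from the Cauchy–Schwarz inequality and $\mathbb E\,\mathrm{He}_l(\xi)^2=l!$. ∎

The next lemma is one direction of the factorization theorem of Yannakakis (1991) and Gouveia et al. (2013).

**Lemma C.3 (Factorization).** Let $\mathcal C\ne\emptyset$ have a lift of size $r$. One can assign positive semidefinite matrices of order at most $r+1$, namely $V_u$ to each $u\in\mathcal C$ and $U_f$ to each affine $f$ that is nonnegative on $\mathcal C$, so that $f(u)=\operatorname{tr}(U_fV_u)$.

*Proof.* Restrict $z$ to the affine hull of $\{z:\mathcal A(z)\succeq0\}$, and let $z_0$ be a relative interior point of this set. For each $z$ in the hull, both $z_0\pm\eta(z-z_0)$ are feasible for small $\eta>0$. Hence $\ker\mathcal A(z_0)\subset\ker\mathcal A(z)$. After compression to the range of $\mathcal A(z_0)$, the matrix inequality is strictly feasible.

Strong semidefinite duality (Ben-Tal and Nemirovski, 2001) gives $U\succeq0$ and $b\ge0$ such that $f(T(z))=\operatorname{tr}(U\mathcal A(z))+b$ on the hull. If $\mathcal A(z_0)=0$, then $f\circ T$ is constant and the same identity holds. Set $U_f=\operatorname{diag}(U,b)$ and $V_u=\operatorname{diag}(\mathcal A(z_u),1)$, where $z_u$ is a feasible preimage of $u$. ∎

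**Lemma C.4 (Permanent bound).** Let $W$ be a real $d\times d$ matrix with singular values $\lambda_i$. For $x>0$ with $x\|W\|_{\rm op}<1$,
$$|\operatorname{per}(W)|\le\frac{d!}{d^d}\,x^{-d}\prod_{i=1}^d(1-x\lambda_i)^{-1}.$$

*Proof.* Write $W=W_1W_2^\top$ with $W_j=O_j\operatorname{diag}(\sqrt{\lambda_i})$ and $O_j$ orthogonal. For a standard complex Gaussian vector $\xi$, Wick's formula (Janson, 1997) gives
$$\operatorname{per}(W)=\mathbb E\prod_{i=1}^d(W_1\xi)_i\overline{(W_2\xi)_i}.$$
Both $\|W_1\xi\|^2$ and $\|W_2\xi\|^2$ equal $S=\sum_i\lambda_i|\xi_i|^2$. The arithmetic–geometric mean inequality yields $|\operatorname{per}(W)|\le d^{-d}\mathbb ES^d$. Finally, $S^d\le d!\,x^{-d}e^{xS}$ and $\mathbb Ee^{xS}=\prod_i(1-x\lambda_i)^{-1}$. ∎

## References

B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *FOCS*, 2016.

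B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. *SODA*, 2020.

V. Chandrasekaran and M. I. Jordan. Computational and statistical tradeoffs via convex relaxation. *PNAS*, 2013.

V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 2012.

J. Gouveia, P. Parrilo, and R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 2013.

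S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, and D. Steurer. The power of sum-of-squares for detecting hidden structures. *FOCS*, 2017.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021.

J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824, 2022.

D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

J. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

C. Mu, B. Huang, J. Wright, and D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. *ICML*, 2014.

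S. Oymak, A. Jalali, M. Fazel, Y. Eldar, and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory*, 2015.

G. Raskutti, M. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 2011.

E. Richard, G. Obozinski, and J.-P. Vert. Tight convex relaxations for sparse matrix factorization. *NeurIPS*, 2014.

F. Riesz and B. Sz.-Nagy. *Functional Analysis*. Ungar, 1955.

B. Tan, A. Yang, and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 1991.

Y. Zhang, M. Wainwright, and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

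Y. Zhang, M. Wainwright, and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 2017.
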